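# A Four-Thirds Law for Margin Bounds on Quantum Neural Networks near a Reference Unitary

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin bound of Hur and Park for quantum neural networks (QNNs) depends on the margin $\gamma$ and on the $(2,1)$-norm distance $b$ from a reference unitary. It calls for order $b^2/\gamma^2$ samples, multiplied by factors that depend on the number of qubits and on the measurement. We replace this quantity by

$$\kappa=\min\{(b/\gamma)^{4/3},\ b/\gamma^2\}.$$

At fixed confidence and with $m$ samples, the true error exceeds the empirical margin loss by $O(\sqrt{(1+\kappa)/m})$. This holds for every measurement, any number of qubits and classes, and pure or mixed inputs, with no logarithmic factors. We then prove that the rate is optimal for the class of all $n$-qubit unitaries within distance $b$. The lower bound holds for every reference unitary and every balanced two-outcome projective measurement, provided that $n\ge3$, $\gamma\le1/2$ and $12\gamma\le b\le2^{n+1}$. In this binary setting the exact complexity is $\min\{\kappa,4^n\}$, up to absolute constants. The exponent $4/3$ comes from unitarity, through Littlewood's inequality, and it returns to $2$ when unitarity is dropped.

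## 1 Introduction

A central task in quantum machine learning (QML) is to find the properties of a model that control its error on unseen data. Parameter counts give one answer (Caro et al., 2022), but small QNNs can memorize random labels (Gil-Fuster et al., 2024), which has drawn attention to the margins a model attains. Hur and Park (2024) adapted the analysis of Bartlett et al. (2017) to $n$-qubit QNNs whose unitaries satisfy $\|U-U_{\rm ref}\|_{2,1}\le b$. For a measurement $\{E_i\}_{i=1}^k$ and pure inputs, they proved

$$R(h)\le\hat R_\gamma(h)+\tilde O\left(\frac{nb}{\gamma}\sqrt{\frac{\sum_i\|E_i\|^2}{m}}+\sqrt{\frac{\ln(1/\delta)}{m}}\right).\tag{1}$$

For projective measurements the sum equals $k$. Their extension to mixed inputs measures the distance between the matrices $U\otimes U^*$ and uses Frobenius norms of the $E_i$.

Later work has kept the ratio $b/\gamma$. Ryu et al. (2026) state (1) with $\sqrt n$ in place of $n$ and extend it to trainable encodings. Rodriguez-Grasa et al. (2026) give PAC-Bayesian bounds in terms of other, layerwise quantities. The closest sharp result is that of Cheng et al. (2016), who found fat-shattering dimension of order $2^n/\gamma^2$ for unrestricted two-outcome measurements in large dimension. We know of no lower bound in terms of $b$.

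Euclidean margin theory suggests that a sample complexity proportional to $1/\gamma^2$ should be unavoidable. In this work we show that it is avoidable, and we determine how far (1) can be improved. Our contributions are as follows.

- We prove a margin bound with complexity $\kappa=\min\{(b/\gamma)^{4/3},b/\gamma^2\}$. It has no dependence on $n$, on $k$, or on the measurement, and it covers mixed inputs with the same $b$ (Theorem 2.2).
- We prove a matching lower bound for the full ball of radius $b$, for every reference unitary and every balanced binary projective measurement. It requires $n\ge3$, $\gamma\le1/2$ and $12\gamma\le b\le2^{n+1}$, and it matches the upper bound when $\kappa\le4^n$. It limits all learning algorithms as well as all uniform margin bounds (Theorem 3.1).
- We deduce a quantitative form of the shrinking of margins under random labels (Corollary 3.3). We also show that $b^2/\gamma^2$ is necessary for non-unitary matrices in the same ball, in sufficiently large dimension (Section 4).

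## 2 Margin Bound for Quantum Neural Networks

### 2.1 Multiclass Classification near a Reference Unitary

Let $N=2^n$ and $k\ge2$. Fix a positive operator-valued measure (POVM) $\{E_i\}_{i=1}^k$ on $\mathbb C^N$. A unitary $U$ assigns to a density matrix $\rho$ the scores $h_U(\rho)_i=\operatorname{Tr}(U\rho U^\dagger E_i)$. It predicts a label of largest score, with ties broken by a fixed rule.

The margin of a score vector $v$ at label $y$ is $\mathcal M(v,y)=v_y-\max_{i\ne y}v_i$. For a distribution $\mathcal D$ of labeled states, $R(h)$ is the probability of misclassification and $R_\gamma(h)$ is the probability of a margin at most $\gamma$. The empirical margin loss $\hat R_\gamma(h)$ is the fraction of an i.i.d. sample of size $m$ with margin at most $\gamma$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_{2,1}=\sum_a\|Ae_a\|$. Our hypothesis class is

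$$\mathcal H_b=\{h_U:\ U\text{ unitary},\ \|U-U_{\rm ref}\|_{2,1}\le b\}.$$

It contains every QNN covered by (1), and $b=2N$ allows all unitaries. Replacing $U$ by $U_{\rm ref}^\dagger U$ and $E_i$ by $U_{\rm ref}^\dagger E_iU_{\rm ref}$ preserves scores and distances. All proofs therefore take $U_{\rm ref}=I$.

A real function class $F$ *$\epsilon$-shatters* points $z_1,\dots,z_d$ at *levels* $\alpha_1,\dots,\alpha_d$ if, for every $\sigma\in\{\pm1\}^d$, some $f\in F$ satisfies $\sigma_j(f(z_j)-\alpha_j)\ge\epsilon$ for all $j$. The largest such $d$ is $\operatorname{fat}_\epsilon(F)$. Throughout, $C$ and $c$ denote positive absolute constants whose values may change, and

$$\kappa(b,\gamma)=\min\{(b/\gamma)^{4/3},\ b/\gamma^2\}.$$

### 2.2 Margin Generalization Bound

The definition of $\mathcal H_b$ constrains only the columns of $U-I$. This matrix is normal, so its rows obey the same constraint. The two constraints together are the hypothesis of the mixed-norm inequality of Littlewood (1930), whose short proof we include.

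**Lemma 2.1.** *Let $U$ be unitary, $A=U-I$ and $\|A\|_{2,1}\le b$. Then*

$$\|A\|_F^2\le\beta:=\min\{b^2,2b\},\qquad\sum_{a,a'}|A_{aa'}|^{4/3}\le b^{4/3}.$$

*Proof.* Put $c_a=\|Ae_a\|$. Since $c_a\le\min\{b,2\}$ and $\sum_ac_a\le b$, the first claim follows. Normality shows that row $a$ also has norm $c_a$. Hölder's inequality, over indices with $c_a,c_{a'}>0$, gives

$$\sum|A_{aa'}|^{4/3}\le\Big(\sum\frac{|A_{aa'}|^2}{c_a}\Big)^{1/3}\Big(\sum\frac{|A_{aa'}|^2}{c_{a'}}\Big)^{1/3}\Big(\sum c_ac_{a'}\Big)^{1/3}\le b^{4/3}.\qquad\square$$

The unit ball of $\ell_{4/3}$, acting linearly on the Euclidean ball, has fat-shattering dimension of order $\epsilon^{-4/3}$ (Mendelson and Schechtman, 2004). This explains the exponent, but two difficulties remain. The scores are quadratic in $A$, and the margin contains a maximum over $k$ classes. General covering arguments for such maxima lose logarithmic factors (Lei et al., 2019).

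We address both through the Born rule. A state has at most $1/\theta$ outcomes of probability at least $\theta$. We prove that scores of size at most $\theta$ have shattering dimension at most $C\theta^{1/9}\kappa$. This gain pays for the number of outcomes at each scale, and the contributions of all scales form a geometric series.

**Theorem 2.2.** *Fix any $n$, $k$, POVM, reference unitary, and distribution of labeled pure or mixed states. Let $b,\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $h\in\mathcal H_b$ satisfies*

$$R(h)\le\hat R_\gamma(h)+C\sqrt{\frac{\kappa(b,\gamma)}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{2}$$

*Moreover, $\mathbb E\sup_{h\in\mathcal H_b}[R(h)-\hat R_\gamma(h)]\le C\sqrt{\kappa(b,\gamma)/m}$.*

For projective measurements, (2) replaces the factor $n\sqrt k\,b/\gamma$ in (1) by $(b/\gamma)^{2/3}$ when $b\gamma^2\le1$, and by $\sqrt b/\gamma$ when $b\gamma^2\ge1$. Taking $b=2N$ gives a complexity term $C\sqrt{N/m}/\gamma$ for arbitrary circuits and any number of outcomes. The proof is in Appendix A.1.

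## 3 Lower Bounds

### 3.1 Optimality of the Margin Bound

Both exponents can be read off from one example. Take a block of $s\times s$ entries of size $\gamma$ with independent signs. It stores $s^2$ labels and costs about $\gamma s^{3/2}$ in the $(2,1)$-norm. A budget $b$ therefore pays for $(b/\gamma)^{4/3}$ labels.

The block has spectral norm about $\gamma\sqrt s$, so it fits inside a unitary only while $s\lesssim\gamma^{-2}$. Beyond this size we use several blocks, and the number of labels becomes $b/\gamma^2$. A Hadamard test reads out the stored signs. Appendix A.2 shows that this test can be embedded in any balanced measurement, whatever the reference unitary.

**Theorem 3.1.** *Let $n\ge3$ and $k=2$, let $E_1,E_2$ be complementary projectors of rank $N/2$, and let $U_{\rm ref}$ be any unitary. Suppose that $0<\gamma\le1/2$ and $12\gamma\le b\le2N$. There is an integer $d\ge c\min\{\kappa(b,\gamma),N^2\}$ with the following properties, where $\omega=\min\{1,\sqrt{d/m}\}$.*

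*(a) There are $d$ pure states such that every labeling of them is realized by some $h\in\mathcal H_b$ with all margins greater than $\gamma$.*

*(b) There is a distribution for which, for every $m$, the quantity $\sup_{h\in\mathcal H_b}[R(h)-\hat R_\gamma(h)]$ has expectation at least $\omega/4$. It is at least $\omega/8$ with probability at least $1/16$.*

*(c) Consider any $m$ and any learning algorithm, which may receive classical descriptions of the states and may output an arbitrary classifier $\hat h$. For some distribution,*

$$\mathbb E\,R(\hat h)\ge\inf_{h\in\mathcal H_b}R_\gamma(h)+\omega/16.$$

**Corollary 3.2.** *Under the conditions of Theorem 3.1, up to absolute constants,*

$$\sup_{\mathcal D}\ \mathbb E\sup_{h\in\mathcal H_b}\big[R(h)-\hat R_\gamma(h)\big]\asymp\min\left\{1,\ \frac{(b/\gamma)^{2/3}}{\sqrt m},\ \frac{\sqrt b}{\gamma\sqrt m},\ \frac{N}{\sqrt m}\right\}.$$

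*Proof.* Theorems 2.2 and 3.1(b) give everything except the upper bound $CN/\sqrt m$. For two classes, a nonpositive margin is a homogeneous halfspace condition on $\pm\rho$. Hermitian matrices form a real space of dimension $N^2$, so these events have VC dimension at most $N^2$. A class of VC dimension $v$ has expected uniform deviation at most $C\sqrt{v/m}$ (Vershynin, 2018, Section 8.3). $\square$

The lower bound extends to $k=2^q$ classes when $U_{\rm ref}=I$ and the first $q$ qubits are measured. Apply Theorem 3.1 on the subspace where the first $q-1$ qubits are zero, and extend each unitary by the identity. All other outcomes then have probability zero. The hypotheses and conclusions are unchanged except that $N$ becomes $2N/k$.

### 3.2 Margins under Randomized Labels

Hur and Park observed numerically that randomizing the labels moves the margin distribution toward zero. Our bounds quantify this effect for their lower-quartile statistic.

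**Corollary 3.3.** *Put $\gamma_m=\min\{\sqrt{b/m},\ b\,m^{-3/4}\}$. For any POVM, suppose that the labels are uniform on $[k]$ and independent of the states. With probability at least $1-e^{-m/32}$, every $h\in\mathcal H_b$ has margin at most $C\gamma_m$ on at least a quarter of the sample.*

*Conversely, consider a balanced binary projective measurement with $n\ge3$, $b\le2N$ and $m\le cN^2$. There are $m$ pure states on which $\mathcal H_b$ fits every labeling with margin at least $c\min\{1,\gamma_m\}$.*

*Proof.* With random labels, $R(h)=1-1/k\ge1/2$. Apply (2) with $\delta=e^{-m/32}$ and with $\gamma$ a sufficiently large multiple of $\gamma_m$. Each of the last two terms is then at most $1/8$, so $\hat R_\gamma(h)\ge1/4$. For the converse, apply Theorem 3.1(a) with $\gamma$ a sufficiently small multiple of $\min\{1,\gamma_m\}$. $\square$

## 4 Margins and Unitarity

The matrix covering behind (1) uses only the size of $\|U-U_{\rm ref}\|_{2,1}$. The following example shows that this information alone cannot give a complexity below $b^2/\gamma^2$.

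Let $O=E_1-E_2$ be diagonal, with eigenvalue $+1$ on $e_1,\dots,e_d$ and eigenvalue $-1$ on two further basis vectors $e_0,e_*$. For $\sigma\in\{\pm1\}^d$, set

$$x_j=\frac{e_0+e_j}{\sqrt2},\qquad v=\gamma\Big(\sum_{j=1}^d\sigma_je_j+\sqrt d\,e_*\Big),\qquad W=I+ve_0^\dagger.$$

Since $v^\dagger Ov=0$, we have $(Wx_j)^\dagger O(Wx_j)=\gamma\sigma_j$. Also $\|W-I\|_{2,1}=\gamma\sqrt{2d}$. In sufficiently large dimension, arbitrary matrices in the ball of radius $b$ therefore $\gamma$-shatter $\lfloor b^2/(2\gamma^2)\rfloor$ states.

The example places all of its information in one column. A unitary cannot do this at the same cost. Each of the $d$ entries in that column forces another column of $U-I$ to have norm at least $\gamma$, which costs $d\gamma$ in total.

## 5 Discussion

We have determined the best margin bound that can be stated in terms of $b$ and $\gamma$ alone, in the range $\gamma\le1/2$ and $b\ge12\gamma$. It has two regimes, separated at $b\gamma^2\approx1$. Neither the number of qubits nor the number of classes enters it.

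The results have limits. The lower bound concerns the whole ball $\mathcal H_b$, and a particular ansatz inside the ball may generalize better. The radius $b$ can be large for simple circuits, since a fixed nontrivial rotation of one qubit has $\|U-I\|_{2,1}$ of order $2^n$. We have not optimized constants. For $k>2$ we do not determine the rate when the dimension is too small for our construction. It also remains open to find the exact rate for each individual POVM, including the noisy measurements that arise on hardware.

## A Appendix

We use four standard facts, found in Boucheron et al. (2013) and Vershynin (2018).

- **(F1)** For a finite set $\mathcal C\subset\mathbb R^d$ and uniform signs $\sigma$, $\mathbb E\max_{v\in\mathcal C}\langle\sigma,v\rangle\le\max_v\|v\|\sqrt{2\ln|\mathcal C|}$.
- **(F2)** If $F_1,\dots,F_M$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\lambda\sqrt{2\ln M}$.
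- **(F3)** The unit sphere of $\mathbb R^s$ has a $1/4$-net of size at most $9^s$. The spectral norm of $M$ is at most twice the maximum of $|u^\dagger Mv|$ over such nets. For Hermitian $M$ one may take $u=v$.
- **(F4)** A subset of $\{\pm1\}^s$ of VC dimension $v$ has at most $\sum_{i\le v}\binom si$ elements. This sum is at most $(es/v)^v$ for $1\le v\le s$.

### A.1 Derivation of the Margin Bound

We first bound the shattering dimension of individual scores, then pass to margins, and finally to generalization. Let $\mathcal P_b$ be the class of functions $(\rho,i)\mapsto h(\rho)_i$ with $h\in\mathcal H_b$. Write $A=U-I$ and $c_a=\|Ae_a\|$.

#### Shattering by individual scores

The first estimate uses successive projections in the sense of Bregman (1967).

**Lemma A.1.** *If $\mathcal P_b$ $\epsilon$-shatters $(\rho_j,i_j)_{j\le d}$ at levels $\alpha_j\le\theta$, then $d\le36\beta\sqrt\theta/\epsilon^2$.*

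*Proof.* Scores are nonnegative, so $\epsilon\le\theta$. For positive semidefinite $X,Y$, define

$$\Delta(X\|Y)=\operatorname{Tr}\big[X^{3/2}-Y^{3/2}-\tfrac32Y^{1/2}(X-Y)\big].$$

With spectral decompositions $X=\sum_u\lambda_uuu^\dagger$ and $Y=\sum_v\mu_vvv^\dagger$,

$$\Delta(X\|Y)=\tfrac12\sum_{u,v}|u^\dagger v|^2\big(\sqrt{\lambda_u}-\sqrt{\mu_v}\big)^2\big(2\sqrt{\lambda_u}+\sqrt{\mu_v}\big).\tag{3}$$

Put $X(U)=\bigoplus_iU^\dagger E_iU$ and $X_0=X(I)$. Their eigenvalues lie in $[0,1]$, so (3) and $\sum_iE_i=I$ give

$$\Delta(X(U)\|X_0)\le\tfrac32\|X(U)^{1/2}-X_0^{1/2}\|_F^2=\tfrac32\sum_i\|E_i^{1/2}A-AE_i^{1/2}\|_F^2\le6\beta.\tag{4}$$

Next let $\tau$ be a density matrix, $p=\operatorname{Tr}\tau X$ and $q=\operatorname{Tr}\tau Y$. Then $p-q=\sum_{u,v}(\lambda_u-\mu_v)(u^\dagger v)(v^\dagger\tau u)$. By Cauchy–Schwarz and (3),

$$(p-q)^2\le2\Delta(X\|Y)\operatorname{Tr}\big[\tau^2(X^{1/2}+Y^{1/2})\big]\le2\Delta(X\|Y)(\sqrt p+\sqrt q).$$

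The last step uses $\tau^2\preceq\tau$ and Jensen's inequality. If $\min\{p,q\}\le\theta$ and $t=|p-q|\ge\epsilon$, it follows that

$$\Delta(X\|Y)\ge\frac{t^2}{2(2\sqrt\theta+\sqrt t)}\ge\frac{\epsilon^2}{6\sqrt\theta}.\tag{5}$$

Let $\tau_j$ be $\rho_j$ placed in block $i_j$, and let $\mathcal K_0=\{X:0\preceq X\preceq I\}$. At step $j$, choose a sign $\sigma_j$ with $\sigma_j(\operatorname{Tr}\tau_jX_{j-1}-\alpha_j)\le0$. Define

$$\mathcal K_j=\{X\in\mathcal K_{j-1}:\sigma_j(\operatorname{Tr}\tau_jX-\alpha_j)\ge\epsilon\},$$

and let $X_j$ minimize $\Delta(\cdot\|X_0)$ over $\mathcal K_j$. By shattering, each of these compact convex sets contains some $X(U)$. First-order optimality of $X_{j-1}$ on $\mathcal K_{j-1}$ gives

$$\Delta(X_j\|X_0)-\Delta(X_{j-1}\|X_0)-\Delta(X_j\|X_{j-1})=\tfrac32\operatorname{Tr}\big[(X_{j-1}^{1/2}-X_0^{1/2})(X_j-X_{j-1})\big]\ge0.$$

The values $\operatorname{Tr}\tau_jX_j$ and $\operatorname{Tr}\tau_jX_{j-1}$ lie on opposite sides of $\alpha_j$ and differ by at least $\epsilon$, so (5) applies. Summing over $j$ and using (4) yields $d\epsilon^2/(6\sqrt\theta)\le6\beta$. $\square$

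**Lemma A.2.** *Suppose that $\mathcal P_b$ $\epsilon$-shatters $(\rho_j,i_j)_{j\le d}$, and that $\operatorname{Tr}(\rho_jE_{i_j})\le\theta$ for all $j$, where $\theta>0$. Put $r=\lceil b\rceil$ and $L=\ln(e+d/r^2)$. Then*

$$\epsilon d\le Cb\big(\sqrt\theta\,d^{1/4}+\sqrt{rL}\big).$$

*Proof.* For $\xi\in\mathbb R^d$, put $G=\sum_j\xi_j\rho_jE_{i_j}$ and $M_i=\sum_{j:i_j=i}\xi_j\rho_j$. We have $\|\rho_jE_{i_j}\|_F^2\le\theta$ and $\|\rho_j\|_F\le1$. The real-linear map $\xi\mapsto(G/\sqrt\theta,M_1,\dots,M_k)$ thus has squared Hilbert–Schmidt norm at most $2d$. Hence there is an orthogonal projection $\Pi$ of rank at least $d/2$ on whose range this map has norm at most $2$.

Take $\xi=\Pi g$, with $g$ standard Gaussian. Then

$$\mathbb E\|\xi\|_1=\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}}\ge\sqrt{2/\pi}\operatorname{Tr}\Pi\ge d/3.$$

Both $G/\sqrt\theta$ and $(M_i)_i$ are $2$-Lipschitz linear functions of $g$, and each has mean square Frobenius norm at most $d$.

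Shattering gives $\epsilon\|\xi\|_1\le\sup_U\sum_j\xi_j(h_U(\rho_j)_{i_j}-\alpha_j)$. Since $\mathbb E\xi=0$, we may replace $\alpha_j$ by $h_I(\rho_j)_{i_j}$ after taking expectations. Expanding $U=I+A$ gives

$$\frac{\epsilon d}3\le\mathbb E\sup_U\Big[2\operatorname{Re}\operatorname{Tr}(AG)+\sum_i\operatorname{Tr}(E_iAM_iA^\dagger)\Big].\tag{6}$$

*The linear term.* Each entry of $G$ has second moment at most $8\theta$, and fourth moment at most three times the square of its second moment. Hence $\mathbb E\sum_{a,a'}|G_{aa'}|^4\le24\theta^2d$. By Hölder's inequality and Lemma 2.1, the linear term contributes at most $Cb\sqrt\theta\,d^{1/4}$.

*The quadratic term: coordinates of small variance.* Define $\mu_a^2=\sum_i\|M_ie_a\|^2$, so that $\sum_a\mathbb E\mu_a^2\le d$. Let $J=\{a:\mathbb E\mu_a^2>r\}$. Then $|J|\le d/r$. With $P$ the coordinate projector onto $J$, write

$$M_i=M_i(I-P)+(I-P)M_iP+PM_iP.$$

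Using $\|A\|\le2$ and $\sum_i\|E_iw\|^2\le\|w\|^2$, the first piece contributes

$$\Big|\sum_{a\notin J}\sum_i(E_iAe_a)^\dagger AM_ie_a\Big|\le2\sum_{a\notin J}c_a\mu_a\le2b\max_{a\notin J}\mu_a.$$

The second piece is the adjoint of $PM_i(I-P)$ and obeys the same bound.

Partition the complement of $J$ greedily into at most $1+d/r$ groups $\Gamma$, each with $\sum_{a\in\Gamma}\mathbb E\mu_a^2\le2r$. Applying (F2) to the functions $(\sum_{a\in\Gamma}\mu_a^2)^{1/2}$ gives

$$\mathbb E\max_{a\notin J}\mu_a\le\sqrt{2r}+2\sqrt{2\ln(1+d/r)}\le C\sqrt{rL}.$$

*The quadratic term: coordinates of large variance.* Let $\Lambda$ be the largest spectral norm of a principal submatrix of any $M_i$ indexed by at most $2r$ elements of $J$. It does not depend on $U$. There are at most $d$ nonzero matrices $M_i$ and at most $(e+2d/r^2)^{2r}$ index sets. For each index set, (F3) supplies a net of at most $9^{4r}$ complex unit vectors $u$. Each $u^\dagger M_iu$ is a centered Gaussian of variance at most $4$. Since $\ln(2d)\le CrL$, (F2) gives $\mathbb E\Lambda\le C\sqrt{rL}$.

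For a given $U$, order $J$ by decreasing $c_a$ and split it into consecutive blocks of size $r$, as in Candès et al. (2006). The last block may be shorter. Let $P_1,P_2,\dots$ be the corresponding projectors. Every $c_a$ in a block is at most the average over the preceding block, so

$$\sum_l\|AP_l\|_F\le\|A\|_F+b/\sqrt r\le(1+\sqrt2)\sqrt b.$$

For each pair of blocks, Cauchy–Schwarz gives

$$\Big|\sum_i\operatorname{Tr}(E_iAP_lM_iP_{l'}A^\dagger)\Big|\le\Lambda\sum_i\|E_i^{1/2}AP_l\|_F\|E_i^{1/2}AP_{l'}\|_F\le\Lambda\|AP_l\|_F\|AP_{l'}\|_F.$$

The third piece therefore contributes at most $6b\Lambda$. Substituting these estimates into (6) proves the lemma. $\square$

**Proposition A.3.** *Let $0<\theta\le4$. If $\mathcal P_b$ $\epsilon$-shatters $(\rho_j,i_j)_{j\le d}$ at levels at most $\theta$, and all $\operatorname{Tr}(\rho_jE_{i_j})\le\theta$, then $d\le C\theta^{1/9}\kappa(b,\epsilon)$.*

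*Proof.* Lemma A.1 gives $d\le C\theta^{1/9}b/\epsilon^2$. For the other bound, put $t=b/\epsilon$ and $x=d/r^2$. Since $\beta\le4b^2/r$, Lemma A.1 also gives

$$d^{3/2}\le Ct^2\sqrt{\theta x}.\tag{7}$$

If $x\le1$, then $d\le C\theta^{1/3}t^{4/3}$. If the first term in Lemma A.2 is the larger one, then $d\le C\theta^{2/3}t^{4/3}$. In the remaining case, $x>1$ and $d^2\le Ct^2r\ln(e+x)$. This implies

$$d^{3/2}\le Ct^2x^{-1/2}\ln(e+x)\le Ct^2x^{-1/4}.\tag{8}$$

Multiplying the $1/3$ power of (7) by the $2/3$ power of (8) gives $d^{3/2}\le Ct^2\theta^{1/6}$. In every case $d\le C\theta^{1/9}t^{4/3}$. $\square$

#### From scores to multiclass margins

Call a positive function $\phi$ *regular* if $t^{-2}\phi(\epsilon)\le\phi(t\epsilon)\le t^{-1}\phi(\epsilon)$ for all $\epsilon>0$ and $t\ge1$. The function $\kappa(b,\cdot)$ is regular. The next lemma is a convenient form of known covering estimates (Rudelson and Vershynin, 2006). We prove it with the halving argument of Alon et al. (2021).

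**Lemma A.4.** *Let $F$ be a bounded class on $s$ points. Suppose that $\operatorname{fat}_\epsilon(F)\le\phi(\epsilon)$ for all $\epsilon>0$, with $\phi$ regular. Then $F$ has an $\eta$-cover in the maximum norm whose size has logarithm at most $C\phi(\eta)^{19/20}s^{1/20}$.*

*Proof.* Fix a function $g$ and a scale $\epsilon$. Say that $f$ has sign $+$ at $z$ if $f(z)\ge g(z)+\epsilon$, and sign $-$ if $f(z)\le g(z)-\epsilon$. Otherwise its sign is undefined. We construct a small family of sign vectors such that every $f\in F$ agrees with one of them wherever its sign is defined.

For $F'\subseteq F$, let $\operatorname{sh}(F')$ count the subsets shattered by $F'$ at levels $g$ and scale $\epsilon$. The empty set is counted when $F'$ is nonempty. If $F'_\pm$ are the subclasses with sign $\pm$ at $z$, then

$$\operatorname{sh}(F'_+)+\operatorname{sh}(F'_-)\le\operatorname{sh}(F').$$

Indeed, sets counted on the left omit $z$, and a set counted twice remains shattered by $F'$ when $z$ is added.

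Given $f$, start from $F'=F$ and visit the points in a fixed order. At each point predict the sign whose subclass has the larger count, with a fixed rule for ties. If $f$ has the opposite sign, correct the prediction and restrict $F'$ to that subclass. Each correction at least halves the count, and $f$ always remains in $F'$.

With $v=\operatorname{fat}_\epsilon(F)$, there are at most $v\log_2(es/v)$ corrections, and none if $v=0$. Their locations determine the output. The logarithm of the number of outputs is thus at most $Cv\ln^2(es/v)\le Cv^{19/20}s^{1/20}$.

Now suppose that $\|f-g\|_\infty\le2\epsilon$, and let $w$ be the output for $f$. Then $\|f-g-\epsilon w/2\|_\infty\le3\epsilon/2$. Starting from the zero function, we can therefore reduce the covering radius through the values $(4/3)^l\eta$. By regularity, the step that reaches radius $(4/3)^l\eta$ adds at most $C((3/4)^l\phi(\eta))^{19/20}s^{1/20}$ to the logarithm of the size. Summing over $l\ge0$ completes the proof. $\square$

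**Proposition A.5.** *For every POVM and every $\epsilon>0$, the class $\mathcal F_b=\{(\rho,y)\mapsto\mathcal M(h(\rho),y):h\in\mathcal H_b\}$ satisfies $\operatorname{fat}_\epsilon(\mathcal F_b)\le C\kappa(b,\epsilon)$.*

*Proof.* Margins lie in $[-1,1]$, so assume $\epsilon\le1$. Suppose that $(\rho_j,y_j)_{j\le d}$ is shattered at levels $\alpha_j$, by unitaries $U_\sigma$ with margin functions $f_\sigma$.

*Merging outcomes.* Let $K=\lceil144/\epsilon^2\rceil$, and choose a uniformly random map $\pi:[k]\to[K]$, as in hashing-based sketches (Cormode and Muthukrishnan, 2005). For a probability vector $p$, let $p^\pi$ be its vector of bucket totals. Given a label $y$, put

$$Z=\sum_{i\ne i':\,\pi(i)=\pi(i')}p_ip_{i'},\qquad W=\sum_{i\ne y:\,\pi(i)=\pi(y)}p_i.$$

Both have expectation at most $1/K$. A bucket with total $T$ and largest entry $t$ satisfies $(T-t)^2\le T^2-tT\le Z$. Hence the largest competitor of the true label increases by at most $\sqrt Z$ and decreases by at most $W$. The true score increases by $W$. Therefore

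$$\mathbb E\,|\mathcal M(p^\pi,\pi(y))-\mathcal M(p,y)|\le\mathbb E(2W+\sqrt Z)\le3/\sqrt K\le\epsilon/4.$$

Fix $\pi$ for which this error, averaged over the vectors $h_{U_\sigma}(\rho_j)$ with labels $y_j$, is at most $\epsilon/4$. The merged operators form a POVM. Write $p_U(j,i)$ for its scores on $\rho_j$, where $i\in[K]$.

*Approximating the scores.* Put $\eta=\epsilon/8$ and $\theta_l=2^l\epsilon$, stopping at the first $l$ with $\theta_l\ge2$. All $\theta_l$ are less than $4$. Given $U$, we settle the pairs $(j,i)$ in stages, beginning with the active set $\Omega_0=[d]\times[K]$.

At stage $l$, let $\Omega'_l=\{(j,i)\in\Omega_l:p_I(j,i)\le\theta_l\}$, and consider the class of all truncated scores $\min\{p_U,\theta_l\}$ on $\Omega'_l$. A set shattered by this class has levels below $\theta_l$, and the untruncated class shatters it at the same levels. Proposition A.3 therefore bounds its fat-shattering dimension by the regular function $C\theta_l^{1/9}\kappa(b,\cdot)$.

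Fix an $\eta$-cover from Lemma A.4, depending only on $l$ and $\Omega'_l$. Record an element $q$ that approximates the truncated scores of $U$. Settle each pair in $\Omega'_l$ with $q(j,i)<\theta_l-\eta$. For such a pair the truncation is inactive, so $|q(j,i)-p_U(j,i)|\le\eta$. The remaining active pairs form $\Omega_{l+1}$.

A remaining pair has $p_I>\theta_l$ or $p_U\ge\theta_l/2$. Scores sum to one, so $|\Omega_{l+1}|\le3d/\theta_l$. Together with the bound on $K$, this gives $|\Omega_l|\le Cd/\theta_l^2$ at every stage. At the last stage all remaining pairs are settled.

The records determine the active sets and all estimates. The logarithm of the number of possible records is at most

$$C\sum_l\big(\theta_l^{1/9}\kappa(b,\epsilon)\big)^{19/20}\big(d/\theta_l^2\big)^{1/20}=C\kappa(b,\epsilon)^{19/20}d^{1/20}\sum_l\theta_l^{1/180}\le C\kappa(b,\epsilon)^{19/20}d^{1/20}.\tag{9}$$

*Counting.* Each record determines a vector of estimated margins. Call the set of these vectors $\mathcal C$, and let $\hat f_\sigma$ be the vector obtained from $U_\sigma$. The average of $|\hat f_\sigma(j)-f_\sigma(\rho_j,y_j)|$ over $\sigma$ and $j$ is at most $\epsilon/4+2\eta=\epsilon/2$.

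Let $\chi$ denote clipping to $[-\epsilon,\epsilon]$. Since $\chi(f_\sigma(\rho_j,y_j)-\alpha_j)=\epsilon\sigma_j$, (F1) gives

$$\epsilon d/2\le\mathbb E_\sigma\max_{\hat f\in\mathcal C}\sum_j\sigma_j\chi(\hat f(j)-\alpha_j)\le\epsilon\sqrt{2d\ln|\mathcal C|}.$$

Thus $d\le8\ln|\mathcal C|$, and (9) implies $d\le C\kappa(b,\epsilon)$. $\square$

#### From shattering to generalization

A direct use of Dudley's integral would lose a logarithm in the regime $\kappa=b/\gamma^2$. We instead chain binary labels. Alon et al. (2026) use a related alignment of successive covers to obtain logarithm-free uniform convergence with an additive error at the shattering scale.

**Lemma A.6.** *Let $F$ be a bounded class satisfying the usual measurability conditions. Suppose that $\operatorname{fat}_\epsilon(F)\le\phi(\epsilon)$ for all $\epsilon>0$, with $\phi$ regular. For i.i.d. points $z_1,\dots,z_m$,*

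$$\mathbb E\sup_{f\in F}\Big[\Pr(f\le0)-\frac1m\sum_j\mathbf 1(f(z_j)\le\gamma)\Big]\le C\sqrt{\phi(\gamma)/m}.$$

*Proof.* Add an independent sample $z_{m+1},\dots,z_{2m}$, and condition on all $2m$ points.

*Covers with exceptions.* Suppose that $M\ge2$ functions pairwise differ by more than $\eta$ on more than a fraction $q$ of the indices. Draw $\lceil2q^{-1}\ln M\rceil$ indices independently. By a union bound, with positive probability every pair differs by more than $\eta$ on a drawn index. Lemma A.4 at radius $\eta/2$ then gives

$$\ln M\le C\phi(\eta)^{19/20}(q^{-1}\ln M)^{1/20},\qquad\text{so}\qquad\ln M\le C\phi(\eta)q^{-1/19}.$$

For $l\ge0$, choose a maximal such family $F_l$ with $q=2^{-l}$ and $\eta=\eta_l:=\gamma/(16(l+1)^2)$. Then $\ln|F_l|\le C\phi(\gamma)(l+1)^42^{l/19}$. Every $f$ has an approximation $f_l\in F_l$ within $\eta_l$, outside a fraction $2^{-l}$ of the indices. Fix $l_*$ with $2^{-l_*}<1/(2m)$. At level $l_*$ there are no exceptions.

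*Binary labels.* Put $\tau_l=\eta_l+2\sum_{l'<l}\eta_{l'}<\gamma/4$. Starting from $u_{-1}=0$, define

$$u_l(j)=\begin{cases}1,&f_l(z_j)\le\gamma/2-\tau_l,\\0,&f_l(z_j)\ge\gamma/2+\tau_l,\\u_{l-1}(j),&\text{otherwise.}\end{cases}$$

The final vector $u=u_{l_*}$ satisfies $\mathbf 1(f(z_j)\le0)\le u(j)\le\mathbf 1(f(z_j)\le\gamma)$.

If $l\ge1$ and $u_l(j)\ne u_{l-1}(j)$, then $|f_l(z_j)-f_{l-1}(z_j)|>\tau_l-\tau_{l-1}=\eta_l+\eta_{l-1}$. So $j$ is an exception at one of the two levels. Hence $\|u_l-u_{l-1}\|^2\le6m2^{-l}$, which also holds for $l=0$. This increment is determined by $f_0,\dots,f_l$. The logarithm of its number of possible values is thus at most $C\phi(\gamma)(l+1)^52^{l/19}$.

*Symmetrization.* Replace $\Pr(f\le0)$ by its empirical value on the second sample, and randomly swap $z_j$ with $z_{m+j}$. The expectation in the lemma is then at most

$$\mathbb E\,\mathbb E_\sigma\sup_f\frac1m\sum_{j\le m}\sigma_j\big(u(m+j)-u(j)\big).$$

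Applying (F1) to each increment bounds this by

$$C\sqrt{\phi(\gamma)/m}\ \sum_{l\ge0}\sqrt{(l+1)^5\,2^{-18l/19}}\le C\sqrt{\phi(\gamma)/m}.\qquad\square$$

*Proof of Theorem 2.2.* A misclassified point has nonpositive margin. Proposition A.5 and Lemma A.6 therefore give the bound in expectation. Changing one sample point changes $\sup_h[R(h)-\hat R_\gamma(h)]$ by at most $1/m$, so McDiarmid's inequality gives (2). $\square$

### A.2 Derivation of the Lower Bound

Let $O=E_1-E_2$, so that $O^2=I$ and $\operatorname{Tr}O=0$. The margin of a unit vector $\psi$ is $\psi^\dagger U^\dagger OU\psi$ for label $1$, and its negative for label $2$.

#### A Hadamard test inside the measurement

**Lemma A.7.** *Let $w\ge1$ be an integer with $4w\le N$. There are a number $\mu\in[-1/2,1/2]$ and unit vectors $\psi_x\in\mathbb C^N$, indexed by the unit vectors $x\in\mathbb C^w$, with the following property. For every Hermitian $w\times w$ matrix $B$ with $\|B\|\le1$, there is a unitary $U$ such that*

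$$\|U-I\|_{2,1}\le\sqrt{8w}\,\|B\|_F,\qquad\psi_x^\dagger U^\dagger OU\psi_x=\sqrt{1-\mu^2}\ x^\dagger Bx\quad\text{for all }x.$$

*Proof.* The diagonal entries of $O$ lie in $[-1,1]$ and sum to zero. Order them so that all partial sums lie in $[-1,1]$, by always adding an entry of sign opposite to the current sum. The first $4w$ indices form a set $J$ whose principal submatrix has trace in $[-1,1]$.

Let $o_1\ge\dots\ge o_{4w}$ be the eigenvalues of this submatrix. If $o_w<-1/2$, the trace would be less than $(w-1)-(3w+1)/2<-1$. So $o_w\ge-1/2$, and symmetrically $o_{3w+1}\le1/2$. Choose $\mu\in[o_{3w+1},o_w]\cap[-1/2,1/2]$.

We now use the pairing construction for higher-rank numerical ranges (Choi et al., 2006). For each $a\le w$, take a unit combination $f_a$ of eigenvectors $a$ and $3w+a$ with $f_a^\dagger Of_a=\mu$. These vectors are orthonormal. Their span $\mathcal W\subseteq\mathbb C^J$ satisfies $v^\dagger Ov'=\mu\,v^\dagger v'$ for all $v,v'\in\mathcal W$. Identify $\mathcal W$ with $\mathbb C^w$.

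For a unit vector $x\in\mathcal W$, put $x'=(O-\mu I)x/\sqrt{1-\mu^2}$. From $O^2=I$, this is a unit vector orthogonal to $\mathcal W$, and

$$x'^\dagger Ox'=-\mu,\qquad x'^\dagger Ov=\sqrt{1-\mu^2}\,x^\dagger v\quad(v\in\mathcal W).$$

Set $\psi_x=(x+ix')/\sqrt2$. Let $U$ act as $V=\sqrt{I-B^2}+iB$ on $\mathcal W$ and as the identity on $\mathcal W^\perp$. Then $U\psi_x=(Vx+ix')/\sqrt2$, and

$$\psi_x^\dagger U^\dagger OU\psi_x=\tfrac12(\mu-\mu)+\sqrt{1-\mu^2}\operatorname{Im}(x^\dagger Vx)=\sqrt{1-\mu^2}\,x^\dagger Bx.$$

Finally, $2-2\sqrt{1-\lambda^2}\le2\lambda^2$ for $|\lambda|\le1$, so $\|U-I\|_F^2\le2\|B\|_F^2$. Only the $4w$ columns indexed by $J$ can be nonzero, and Cauchy–Schwarz gives the distance bound. $\square$

#### Proof of Theorem 3.1(a)

Define

$$s_1=\max\{1,(16\gamma)^{-2}\},\qquad s_2=\Big(\frac b{12\gamma}\Big)^{2/3},\qquad s_3=\frac N8,$$

$$s=\lfloor\min\{s_1,s_2,s_3\}\rfloor,\qquad t=\Big\lfloor\min\Big\{\frac b{12\gamma s^{3/2}},\frac N{8s}\Big\}\Big\rfloor.$$

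The assumptions ensure $s,t\ge1$.

For a uniformly random sign matrix $\Sigma\in\{\pm1\}^{s\times s}$, (F3) and Hoeffding's inequality give

$$\Pr(\|\Sigma\|>8\sqrt s)\le81^se^{-8s}<1/2.$$

More than half of all sign matrices thus have norm at most $8\sqrt s$. By (F4), there is a set $\mathcal I$ of at least $s^2/2$ positions on which these matrices realize every sign pattern.

Given any $t$ sign patterns on $\mathcal I$, extend them to matrices $\Sigma_1,\dots,\Sigma_t$ of norm at most $8\sqrt s$. Set

$$B=2\gamma\bigoplus_{l=1}^t\begin{pmatrix}0&\Sigma_l\\\Sigma_l^{\mathsf T}&0\end{pmatrix},\qquad w=2st.$$

If $s=1$, then $\|B\|=2\gamma\le1$. Otherwise $s\le(16\gamma)^{-2}$, and $\|B\|\le16\gamma\sqrt s\le1$. Since $4w\le N$ and $\|B\|_F=2\gamma s\sqrt{2t}$, Lemma A.7 gives a unitary with

$$\|U-I\|_{2,1}\le8\sqrt2\,\gamma s^{3/2}t\le b.$$

For each $l\le t$ and $(a,a')\in\mathcal I$, take $x=(e_a+e_{s+a'})/\sqrt2$ in block $l$. Then $x^\dagger Bx=2\gamma(\Sigma_l)_{aa'}$. The state $\psi_x$ therefore receives its prescribed label with margin at least $\sqrt3\,\gamma$. These states do not depend on the patterns, and their number is $d=t|\mathcal I|\ge ts^2/2$.

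It remains to estimate $d$.

- If $s_2$ is the smallest of the three numbers, then $d\ge c(b/\gamma)^{4/3}$.
- If $s_3$ is the smallest, then $d\ge cN^2$.
- If $s_1$ is the smallest, then $s\asymp\gamma^{-2}$. Since $b\le2N$, we have $t\ge cb\gamma^2$, and so $d\ge cb/\gamma^2$.

This proves (a). $\square$

#### Proof of Theorem 3.1(b) and (c)

These parts follow from (a) by classical arguments (see Devroye and Lugosi, 1995). In both, the state is uniform over the $d$ states just constructed.

For (b), let the label be an independent fair coin, so that $R(h)=1/2$ for every $h$. Let $T_j$ be the number of occurrences of state $j$ with label $1$ minus the number with label $2$. The hypothesis from (a) that realizes the majority labels satisfies

$$R(h)-\hat R_\gamma(h)=Y:=\frac1{2m}\sum_{j\le d}|T_j|.$$

With $\nu=m/d$, we have $\mathbb ET_j^2=\nu$ and $\mathbb ET_j^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|T_j|\ge\nu/\sqrt{1+3\nu}$, and hence $\mathbb EY\ge\omega/4$. Also $Y\le1/2$ and $\mathbb EY^2\le d/(4m)$, so $\mathbb EY^2\le\omega^2/4$. The Paley–Zygmund inequality yields $\Pr(Y\ge\omega/8)\ge1/16$.

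For (c), put $\zeta=\omega/8$. Draw a uniformly random labeling of the $d$ states, and let each state carry its assigned label with probability $1/2+\zeta$. By (a), $\inf_hR_\gamma(h)\le1/2-\zeta$. A classifier that disagrees with the assigned labeling on a fraction $q$ of the states has risk at least $1/2-\zeta+2\zeta q$.

For two labelings that differ at one state, the relative entropy between the laws of the sample is

$$\frac md\cdot2\zeta\ln\frac{1+2\zeta}{1-2\zeta}\le\frac{16m\zeta^2}d\le\frac14.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Any learner therefore misidentifies each assigned label with probability at least $1/4$. Its expected excess risk, averaged over labelings, is at least $\zeta/2=\omega/16$. Some labeling attains at least this average, which proves (c). $\square$
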